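# SignSGD as an Ising Model: Exact Stationary Law and the Critical Level of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SDE models predict that less gradient noise makes SignSGD faster, and that its asymptotic loss is proportional to the noise level. We show that this description has a sharp boundary. For logistic noise, we compute the stationary law of the discrete algorithm on every strongly convex quadratic and at every step size. When the diagonal of the Hessian is small, this law splits into a Gaussian position and an update direction drawn from the Ising model whose couplings are the Hessian. The SDE captures only the Gaussian factor. Its asymptotic loss is correct in high dimension above a critical noise level, while below that level the true value is NP-hard to approximate. The same critical level governs Gaussian and heavy-tailed noise, also on non-convex losses with low effective rank and slowly varying Hessian. Below it, SignSGD enters a phase of collective oscillation that its SDE does not exhibit. On a spiked quadratic we derive the SDE of this phase and prove that the flat directions converge fastest exactly at the critical noise level.

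## 1 Introduction

SignSGD (Bernstein et al., 2018) is the simplest coordinate-wise adaptive optimizer and a standard proxy for Adam. With step size $\eta$ and noise level $\sigma$, it minimizes $f:\mathbb R^d\to\mathbb R$ through
$$x_{k+1}=x_k-\eta s_k,\qquad s_k=\operatorname{sign}\big(\nabla f(x_k)+\sigma Z_k\big).\tag{1}$$

Compagnoni et al. (2024) asked how noise and curvature determine the speed, the asymptotic loss and the stationary distribution of such methods. They derived an SDE for (1) and identified three phases. In the last one, Phase 3, the gradient is small compared with the noise. There the speed is proportional to $1/\sigma$, the asymptotic loss is almost proportional to $\sigma$, and the tails of the noise barely matter.

These conclusions concern the SDE, whose guarantee holds over finite horizons as $\eta\to0$ with the loss and the noise fixed. Their stationary law is computed for diagonal Hessians. We ask what the algorithm itself does in the long run when many coordinates interact.

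The answer depends on how $\sigma$ compares with
$$\sigma_c=\eta\,\lambda_{\max}(\nabla^2f)\,p(0),$$
where $p$ is the density of a coordinate of $Z_k$. At $\sigma_c$ the linearized mean update loses stability. SGD on a quadratic would diverge beyond such a point. The bounded updates of SignSGD instead undergo a phase transition.

**Contributions.**

1. For logistic noise, we find the exact stationary law of SignSGD on any strongly convex quadratic. For Hessians with small diagonal, we show that the updates follow an Ising model (Theorem 3.2).
2. For these Hessians, the loss predicted by the SDE is asymptotically exact when $\sigma>\sigma_c$. When $\sigma<\sigma_c$, it is wrong whenever the top eigenvector is delocalized, and the true loss is NP-hard to approximate (Corollary 3.3, Theorem 3.5).
3. We prove that the threshold is universal. It holds for Gaussian and Student's t noise, without moment or convexity assumptions (Theorem 3.7, Corollary 3.8).
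4. On a spiked quadratic, we derive an SDE that is valid on both sides of $\sigma_c$. Below $\sigma_c$, the method is slower than at $\sigma_c$, and its speed is set by the tails of the noise (Theorem 3.9).

## 2 Related work

**SDEs and stationary laws.** Xiao et al. (2024), Kim et al. (2026) and Wang et al. (2026) study SignSGD on linear regression through continuous-time models. Liu et al. (2021) compute the stationary covariance of SGD at finite step size. For discrete sign dynamics, Singh et al. (2026) obtain an exact stationary law for one coordinate, and Gonon et al. (2026) show in one dimension that noise frees the iterates from a grid trap. We know of no earlier exact law for SignSGD with interacting coordinates.

**Edge of stability.** Cohen et al. (2021) observed that gradient descent trains at its stability threshold, and Damian et al. (2023) explained this through third derivatives. Cohen et al. (2024) and Regis and Chewi (2026) model the resulting oscillations for full-batch adaptive methods. Our results concern a stochastic algorithm, which is stabilized by the saturation of the sign.

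**Spin systems and sampling.** The detailed balance computation that we use goes back to Peretto (1984) for parallel spin dynamics, and appears in Zhang et al. (2022) for discrete Langevin samplers. Logistic sign updates occur in the Barker proposal (Livingstone and Zanella, 2022) and in private SignSGD (Jang et al., 2024). The new elements here are the Gaussian–Ising splitting, its consequences, and the results for general noise.

Our Lyapunov function is analogous to that of Marcus and Westervelt (1989), and resembles the $\ell_1$ correction found for Adam by Cattaneo et al. (2024). Escape from unstable points through noise is a classical theme (Pemantle, 1990). Our hardness proof follows the gadget idea of Galanis et al. (2024).

## 3 Formal statements & insights: the phase transition

We state the results with short proof ideas. The appendix contains the full proofs.

**Assumptions and notation.** Let $d\ge2$. The vectors $Z_k$ are i.i.d. and have independent coordinates with densities $p_1,\dots,p_d$.

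**Assumption 3.1.** Each $p_i$ is even, positive and $C^1$. For some $K\ge1$, we have $p_i\le p_i(0)\le K$ and $|p_i'|\le Kp_i\log(e+1/p_i)$.

This covers the Gaussian law, the logistic law and every Student's t law, including the Cauchy law.

Replacing $x$ by $x/\eta$ and $f$ by $f(\eta\,\cdot)/(\eta\sigma)$ reduces (1) to $\eta=\sigma=1$. **We use these units from now on.** Losses are thus measured in units of $\eta\sigma$, and $H(x):=\nabla^2f(x)$ is $\eta/\sigma$ times the original Hessian.

Let $\varphi_i(y)=\mathbb E\operatorname{sign}(y+Z_{0,i})=\int_{-y}^yp_i$, and let $\varphi$ act coordinate-wise. The SDE of Compagnoni et al. (2024), with time counted in steps, is
$$dX_t=-\varphi(\nabla f(X_t))\,dt+\operatorname{diag}\big(1-\varphi(\nabla f(X_t))^2\big)^{1/2}dW_t.\tag{2}$$

With $A=\operatorname{diag}(\varphi_i'(0))$ and $D(x)=\operatorname{diag}(\varphi_i'(\partial_if(x)))$, define the *bare* and the *effective* sharpness by
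$$b(x)=\tfrac12\lambda_{\max}\big(A^{1/2}H(x)A^{1/2}\big),\qquad \Lambda(x)=\tfrac12\lambda_{\max}\big(D(x)^{1/2}H(x)D(x)^{1/2}\big).$$
For identically distributed coordinates, $b=\sigma_c/\sigma$. Finally, the *modified loss* is
$$F(x)=f(x)-\tfrac12\Psi(\nabla f(x)),\qquad \Psi(h)=\sum_i\int_0^{h_i}\varphi_i .$$

### 3.1 The exact stationary law

In this subsection, $f(x)=\frac12x^\top Hx$ with $H\succ0$, and the noise is standard logistic, so $\varphi_i(y)=\tanh(y/2)$. The Phase 3 linearization of (2) is $dX_t=-\frac12HX_t\,dt+dW_t$. Its stationary law is $\mathcal N(0,H^{-1})$, with expected loss $d/2$.

Put $J=H/4$, so that $b=\|J\|$. The Ising model with couplings $J$ is the law $\mu_J(s)\propto e^{s^\top Js/2}$ on $\{\pm1\}^d$.

**Theorem 3.2.** Fix $x_0$ and let $\mathbb L=x_0+\big(2\mathbb Z^d\cup(\mathbf 1+2\mathbb Z^d)\big)$.

1. SignSGD is an irreducible reversible chain on $\mathbb L$ with stationary law $\pi\propto e^{-F}$, and $\frac1n\sum_{k<n}f(x_k)\to\mathbb E_\pi f$ almost surely. In stationarity, the midpoint $z=(x_k+x_{k+1})/2$ and the update $s=x_k-x_{k+1}$ satisfy
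$$\mathbb P(z,s)\propto e^{-f(z)}\cdot e^{s^\top Js/2},\qquad z+s/2\in\mathbb L .$$
2. Suppose that $\max_iH_{ii}\le1/\log d$. Then, with absolute constants and uniformly in $s$ and $w\in\mathbb R^d$,
$$\mathbb P(s)=\mu_J(s)\,e^{O(d^{-2})},\qquad \mathbb E[e^{w\cdot z}\mid s]=e^{w^\top H^{-1}w/2+O(d^{-2})},$$
$$\mathbb E_\pi f=\tfrac12\big(d+\mathbb E_{\mu_J}[s^\top Js]\big)\big(1+O(1/d)\big).\tag{3}$$

*Proof idea.* The stationary flux from $x$ to $y$ is proportional to $e^{-x^\top Hy/2}$, and $x^\top Hy=z^\top Hz-\frac14s^\top Hs$. A small diagonal makes the lattice constraint negligible.

The condition in part 2 restricts each coordinate separately, and $b$ may still be large. For a diagonal Hessian it forces $b\to0$, so the transition below cannot occur there.

**Corollary 3.3.** Suppose that $\max_iH_{ii}\le1/\log d$.

1. If $b<1$, then $\mathbb E_\pi f=\frac d2\big(1+O\big(\frac1{(1-b)\log d}\big)\big)$.
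2. If $b>1$ and a unit top eigenvector $u$ satisfies $\|u\|_4^4\le K/d$, then
$$\mathbb E_\pi f\ge\frac d2\Big(1+\frac{3(1-1/b)^2}{2K}\Big)\big(1-O(1/d)\big).$$

For least squares, the Ising model is a Hopfield network that stores the training inputs.

**Corollary 3.4.** Let $a^1,\dots,a^N$ be i.i.d. uniform in $\{\pm1\}^d$, with $N=o(d/\log d)$. For any labels $y_j$, fixed $\beta>1$ and $0<\varepsilon=o(1/\log d)$, let
$$f(x)=\frac{2\beta}d\sum_j(a^j\cdot x-y_j)^2+\frac\varepsilon2\|x\|^2 .$$
Let $m_\beta>0$ solve $m=\tanh(\beta m)$. In stationarity, the Euclidean distance from $(a^j\cdot s/d)_{j\le N}$ to the set $\{\pm m_\beta e_j:j\le N\}$ tends to zero in probability as $d\to\infty$.

In words, each stationary update is a noisy copy of a single training input, up to sign.

**Theorem 3.5.** For every $\bar b>1$ there is $\varepsilon>0$ such that the following problem is NP-hard under Turing reductions. Given a rational $H\succ0$ with $b\le\bar b$ and $\max_iH_{ii}\le1/\log d$, approximate $\mathbb E_\pi f$ for $x_0=0$ within a factor $1\pm\varepsilon$.

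*Proof idea.* Integrating (3) over the noise level gives the Ising free energy, which encodes MAX-CUT.

> **Conclusion:** The asymptotic loss is the SDE prediction plus an Ising energy. This energy is negligible for $\sigma>\sigma_c$. For $\sigma<\sigma_c$ it can be of leading order, and no polynomial-time computable formula captures it unless P = NP.

### 3.2 General noise and non-convex losses

We now allow any noise satisfying Assumption 3.1. Reversibility is no longer available, but $F$ remains a Lyapunov function up to a small error.

**Assumption 3.6.** The loss is $C^2$ and bounded below. For some $r\in[1,d]$ and $\varrho>0$, and all $x,y$,
$$\|H(x)\|\le K,\quad\|H(x)\|_*\le r,\quad\max_i\|H(x)e_i\|\le\varrho,\quad\|H(x)-H(y)\|\le rd^{-3/2}\|x-y\| .$$

Here $\|\cdot\|_*$ is the nuclear norm, so $r$ is an effective rank. The last condition is trivial for quadratics. For a fixed loss with Lipschitz Hessian, it holds once $\eta$ is small with $\sigma/\eta$ fixed.

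The results are informative when $\varrho r\log d\to0$. For incoherent Hessians, meaning $\varrho^2=O(r/d)$, this allows $r=o\big((d/\log^2d)^{1/3}\big)$. Put
$$\Delta=f(x_0)-\inf f+d,\qquad R_n=r+\Delta/n,\qquad m_k=\varphi(\nabla f(x_k)).$$

**Theorem 3.7 (Self-stabilization).** Let Assumptions 3.1 and 3.6 hold, and let $\delta\in(0,1)$. There is $C=C(K,\delta)$ such that, for all $n\ge1$,
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\|m_k+m_{k+1}\|^2\le CR_n,\qquad\quad\frac1n\sum_{k=1}^{n}\mathbb P\big(\Lambda(x_k)\ge1+\delta\big)\le C\varrho R_n\log d .$$

*Proof idea.* The modified loss decreases unless consecutive drifts nearly cancel. If $\Lambda>1$, fresh noise in the unstable direction is amplified and destroys this cancellation.

When $b>1$, the algorithm must therefore lower $D(x)$, which requires large gradient coordinates. We measure this by
$$Q(x)=\|\varphi(\nabla f(x))\|^2/d\in[0,1],$$
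which is small when noise dominates the gradient in most coordinates.

**Corollary 3.8 (Sharp threshold).** Under the same assumptions, there are $c,C>0$ depending only on $K$ and $\delta$ such that:

1. Whatever $b$ is, the SDE (2) started at $x_0$ satisfies $\frac1n\int_0^n\mathbb EQ(X_t)\,dt\le CR_n/d$.
2. If $\sup_xb(x)\le1-\delta$, SignSGD also satisfies $\frac1n\sum_{k<n}\mathbb EQ(x_k)\le CR_n/d$.
3. Let $\mathcal S$ be the set of $x$ at which $\frac12u^\top A^{1/2}H(x)A^{1/2}u\ge1+2\delta$ for some unit $u$ with $\|u\|_4^4\le K/d$. Then
$$\frac1n\sum_{k=1}^n\mathbb P\big(x_k\in\mathcal S,\ Q(x_k)\le c\big)\le C\varrho R_n\log d .$$

**Remark.** Consider a quadratic with $b>1$ and a delocalized top eigenvector. Then $\mathcal S=\mathbb R^d$ for small $\delta$. If $r=O(1)$, $\varrho=O(d^{-1/2})$ and $\Delta=O(d)$, the algorithm and the SDE separate on any horizon $n\gg\sqrt d\log d$. This is consistent with the weak approximation theorem for (2), in whose limit $b\to0$.

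> **Conclusion:** SignSGD has a fourth phase. For $\sigma<\sigma_c$, a positive fraction of the gradient coordinates stay at least of the order of the noise, and the drift reverses at each step. The threshold depends on the noise only through its density at zero.

### 3.3 The SDE of Phase 4

Let all $p_i$ equal one density $p$ that satisfies Assumption 3.1 and is strictly decreasing on $[0,\infty)$. Fix $\lambda>0$ and take a quadratic with one sharp direction and $d-1$ flat ones:
$$H=\lambda uu^\top+\tfrac\lambda d(I-uu^\top),\qquad u=\mathbf 1/\sqrt d,\qquad b=\lambda p(0).$$
Let $\alpha$ be the largest solution of $2\alpha=\lambda\varphi(\alpha)$. It is positive exactly when $b>1$. We follow the flat coordinate $Y_k=(x_{k,1}-x_{k,2})/\sqrt{2d}$.

**Theorem 3.9.** Suppose that $|u\cdot x_0|+\|x_0\|_\infty=O(\sqrt d)$ and that $Y_0$ converges as $d\to\infty$. Then $(Y_{\lfloor td\rfloor})_{t\ge0}$ converges in law, locally uniformly, to the solution of
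$$dY_t=-\gamma Y_t\,dt+\sqrt{1-\varphi(\alpha)^2}\,dW_t,\qquad\gamma=2\lambda p(\alpha).$$
Moreover, $\gamma=2b$ for $b\le1$, and $\gamma<2$ for $b>1$.

> **Conclusion:** Recall that $\lambda\propto\eta/\sigma$. The Phase 3 SDE is the case $\alpha=0$, with speed proportional to $1/\sigma$. The true speed is largest at $\sigma_c$. As $\sigma\to0$ we have $\alpha\sim\lambda/2$. Hence $\log\gamma\sim-\lambda^2/8$ for Gaussian noise, while $\gamma\asymp\lambda^{-\nu}$ for Student's t with $\nu$ degrees of freedom. At low noise, heavy tails make SignSGD much faster.

## 4 Conclusion

We computed the stationary law of SignSGD under logistic noise and found an Ising model in its updates. The ordering transition of this model marks where the SDE description ends, and the same threshold holds for Gaussian and heavy-tailed noise. On a spiked quadratic, the flat directions converge fastest at the threshold.

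**Limitations and future work.** Our noise is additive, symmetric and independent across coordinates, whereas mini-batch noise is usually correlated. The exact law requires logistic noise and a quadratic loss. For other noise we need low effective rank, and outside Theorem 3.9 we control the drift and the sharpness, not the full law. We do not treat momentum, and we report no experiments.

## Appendix A. Formal derivation: logistic noise

The first lemma is a form of the smoothing bound of Micciancio and Regev (2007).

**Lemma A.1.** Let $G\succ0$ with $G_{ii}\le3/(2\log d)$ for all $i$. Uniformly in $y\in\mathbb R^d$,
$$\sum_{z\in y+2\mathbb Z^d}e^{-z^\top Gz/2}=(\pi/2)^{d/2}(\det G)^{-1/2}\,e^{O(d^{-2})}.$$

*Proof.* In one dimension, Poisson summation gives
$$\sum_{z\in y+2\mathbb Z}e^{-az^2/2}=\sqrt{\frac\pi{2a}}\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2/(2a)}\cos(\pi jy)\Big).$$
For $a\le3/(2\log d)$, the bracket is within $3d^{-3}$ of $1$.

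Completing squares gives $z^\top Gz=\sum_ia_i\big(z_i+\ell_i(z_{i+1},\dots,z_d)\big)^2$, with $\ell_i$ linear, $0<a_i\le G_{ii}$ and $\prod_ia_i=\det G$. Sum over $z_1,\dots,z_d$ in this order, applying the one-dimensional bound each time. ∎

### A.1 Proof of Theorem 3.2

*Part 1.* With $h=Hx$, the transition probabilities and the weights are
$$P(x,x-s)=\frac{e^{s\cdot h/2}}{\prod_i2\cosh(h_i/2)},\qquad e^{-F(x)}=e^{-f(x)}\prod_i\cosh(h_i/2).$$
For $y=x-s$, it follows that
$$e^{-F(x)}P(x,y)=2^{-d}e^{-x^\top Hy/2}=2^{-d}e^{-f(z)+s^\top Js/2},$$
which is symmetric in $x$ and $y$.

All sign vectors have positive probability, and two steps can produce any displacement $\pm2e_i$. The chain is therefore irreducible on $\mathbb L$. Since $F\ge f-\frac12\|Hx\|_1$, the function $(1+f)e^{-F}$ is summable. The ergodic theorem for positive recurrent chains completes part 1.

*Part 2.* For each $s$, the midpoint ranges over two cosets of $2\mathbb Z^d$. Lemma A.1 with $G=H$ gives the law of $s$. The identity
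$$w\cdot z-f(z)=\tfrac12w^\top H^{-1}w-f(z-H^{-1}w)$$
and the uniformity of the lemma give the generating function.

Next, apply the lemma with $G=(1+\theta)H$ and $\theta=\pm1/d$. By Jensen's inequality,
$$-\theta\,\mathbb E[f(z)\mid s]\le\log\mathbb E[e^{-\theta f(z)}\mid s]=-\tfrac d2\log(1+\theta)+O(d^{-2})=-\tfrac{\theta d}2+O(1/d).$$
The two signs of $\theta$ give $\mathbb Ef(z)=d/2+O(1)$. Finally, $f(x_k)+f(x_{k+1})=2f(z)+s^\top Js$, which yields (3). ∎

### A.2 Proofs of Corollaries 3.3 and 3.4

Write $\mathcal Z(J)=2^{-d}\sum_se^{s^\top Js/2}$.

*Corollary 3.3, part 1.* We use the Hubbard–Stratonovich transform, as in Bauerschmidt and Bodineau (2019). Let $s\sim\mu_J$ and, given $s$, let $y\sim\mathcal N(Js,J)$. The density of $y$ is proportional to $e^{-V}$, where
$$V(y)=\tfrac12y^\top J^{-1}y-\sum_i\log\cosh y_i,\qquad\nabla^2V\succeq J^{-1}-I\succ0 .$$
By Brascamp and Lieb (1976), $\nabla^2V\succeq B\succ0$ implies $\operatorname{Cov}(y)\preceq B^{-1}$. Since $\operatorname{Cov}(y)=J+J\,\mathbb E[ss^\top]J$, we obtain $\mathbb E[ss^\top]\preceq(I-J)^{-1}$. Hence
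$$0\le\mathbb E[s^\top Js]\le\frac{\operatorname{tr}J}{1-b}\le\frac d{4(1-b)\log d},$$
and (3) gives the claim.

*Part 2.* The relative entropy of $\mu_J$ with respect to the uniform law is nonnegative, so $\frac12\mathbb E[s^\top Js]\ge\log\mathcal Z(J)$. For every $y$ we have $\frac12s^\top Js\ge y\cdot s-\frac12y^\top J^{-1}y$, so $\log\mathcal Z(J)\ge-V(y)$.

Take $y=t\sqrt d\,u$ and use $\log\cosh y\ge y^2/2-y^4/12$. This gives
$$\tfrac12\mathbb E[s^\top Js]\ge d\Big(\frac{(1-1/b)t^2}2-\frac{Kt^4}{12}\Big).$$
Choose $t^2=3(1-1/b)/K$ and apply (3). ∎

*Corollary 3.4.* Up to a translation and a constant, $f$ is a quadratic with $H_{ii}=4\beta N/d+\varepsilon=o(1/\log d)$. By Theorem 3.2, the law of $s$ agrees, up to a factor $e^{O(d^{-2})}$, with the Hopfield measure proportional to $\exp\big(\frac\beta{2d}\sum_j(a^j\cdot s)^2\big)$.

Bovier et al. (1994) prove that, for $\beta>1$ and $N/d\to0$, the overlap vector under this measure lies within any fixed Euclidean distance of $\{\pm m_\beta e_j\}$ with probability tending to one. ∎

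### A.3 Proof of Theorem 3.5

There is a constant $\varepsilon_0>0$ such that approximating the maximum cut value of a 3-regular graph within a factor $1\pm\varepsilon_0$ is NP-hard (Berman and Karpinski, 1999). Take such a graph with $N$ vertices, adjacency matrix $M$ and maximum cut $\mathrm{MC}\ge3N/4$.

Fix rationals $\beta\in(1,\bar b)$ and $\kappa\in(0,1/3)$ with $\beta+3\kappa<\bar b$. Set
$$d=N^2,\qquad B=\beta I-\kappa M,\qquad J=B\otimes\frac{\mathbf 1\mathbf 1^\top}N+\frac1dI .$$
Since $\|M\|\le3$, the matrices $H=4tJ$ with rational $t\in(0,1]$ are admissible for large $N$. Constants below depend only on $\beta$ and $\bar b$.

*Step 1: the free energy.* If $m\in[-1,1]^N$ lists the block averages of $s$, then $s^\top Js=Nm^\top Bm+1$. Let
$$\mathcal I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad \Phi=\max_m\Big\{\tfrac12m^\top Bm-\sum_j\mathcal I(m_j)\Big\}.$$
There are $(N+1)^N$ possible vectors $m$. Each has uniform probability at most $e^{-N\sum_j\mathcal I(m_j)}$, so $\log\mathcal Z(J)\le N\Phi+O(N\log N)$. The Gibbs variational inequality with product measures gives $\log\mathcal Z(J)\ge N\Phi$.

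*Step 2: the cut.* The function $g(m)=\beta m^2/2-\mathcal I(m)$ attains its maximum $g_*$ only at $\pm m_\beta$, where $g''<0$. Thus $g(m)\le g_*-c(|m|-m_\beta)^2$ on $[-1,1]$.

Write a vector $m$ as $m_\beta\varsigma+e$, where $\varsigma\in\{\pm1\}^N$ lists its signs. Then
$$\tfrac12\big|m^\top Mm-m_\beta^2\varsigma^\top M\varsigma\big|\le3\sqrt N\|e\|,\qquad3\kappa\sqrt N\|e\|-c\|e\|^2\le\frac{9\kappa^2N}{4c}.$$
Also, $-\frac12\varsigma^\top M\varsigma=2\,\mathrm{cut}(\varsigma)-3N/2$. These facts bound $\Phi$ from above, and the choice $e=0$ bounds it from below. With Step 1,
$$\frac{\log\mathcal Z(J)}d=g_*+\kappa m_\beta^2\Big(\frac{2\,\mathrm{MC}}N-\frac32\Big)+O(\kappa^2)+o(1).\tag{4}$$

*Step 3: integration.* The function $U(t)=\frac d{dt}\log\mathcal Z(tJ)=\frac12\mathbb E_{\mu_{tJ}}[s^\top Js]$ is nondecreasing, with values in $[0,\bar bd/2]$. For any integer $L\ge1$, therefore,
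$$\log\mathcal Z(J)=\frac1L\sum_{j=1}^LU(j/L)+O(d/L).$$
By (3), the asymptotic loss for $H=4tJ$ is $(d/2+tU(t))(1+O(1/d))$. Hence $L$ calls to a $(1\pm\varepsilon)$-approximation determine $d^{-1}\log\mathcal Z(J)$ within $O(1/L+L\varepsilon)+o(1)$.

By (4), these calls determine $\mathrm{MC}/N$ within $O\big(\kappa+(1/L+L\varepsilon)/\kappa\big)+o(1)$. Choosing $\kappa$, then $L$, then $\varepsilon$ makes this less than $3\varepsilon_0/4$ for large $N$. ∎

## Appendix B. Formal derivation: general noise

Constants $c,C$ depend only on $K$ and $\delta$. We write $\mathbb E_k$ for expectation given $x_0,\dots,x_k$, and
$$h_k=\nabla f(x_k),\quad H_k=H(x_k),\quad\xi_k=s_k-m_k,\quad v_k=m_k+m_{k+1},\quad g_k=h_{k+2}-h_k .$$
Under $\mathbb E_k$, the coordinates of $\xi_k$ are independent, centered and bounded by $2$, with variances $1-m_{k,i}^2$.

**Lemma B.1.** Each $\varphi=\varphi_i$ satisfies, for all $y,y'$:

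1. $0<\varphi'\le\varphi'(0)\le2K$ and $|\varphi''|\le C$;
2. $1-\varphi(y)^2\ge c\,\varphi'(y)^2$;
3. $(\varphi'(0)-\varphi'(y))^2\le C|\varphi(y)|$;
4. $|\varphi'(y)-\varphi'(y')|\le K\log(e+d)\,\big||\varphi(y)|-|\varphi(y')|\big|+2/d$.

*Proof.* Item 1 follows from $\varphi'=2p$ and Assumption 3.1. As $p$ is Lipschitz, $1-|\varphi(y)|=2\int_{|y|}^\infty p\ge cp(y)^2$, which gives item 2. For item 3, the left side is at most $\varphi'(0)^2-\varphi'(y)^2$, and $|(\varphi'^2)'|\le C\varphi'$.

For item 4, let $\hat p=\max(p,1/d)$. Then $0\le\hat p-p\le1/d$, and $|\hat p'|\le K\log(e+d)\,p$ almost everywhere. Integrate between $|y|$ and $|y'|$. ∎

**Lemma B.2.** Let $S_k=r+\|v_k\|^2+\|g_k\|^2$. For every $n$, $\sum_{k<n}\mathbb ES_k\le C(\Delta+nr)$.

*Proof.* Since $\|s_k\|=\sqrt d$ and $\sum_i|H_{k,ii}|\le r$, Taylor's formula gives
$$\mathbb E_kf(x_{k+1})\le f(x_k)-h_k\cdot m_k+\tfrac12m_k^\top H_km_k+\tfrac23r,\tag{5}$$
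$$\|h_{k+1}-h_k+H_ks_k\|\le r/(2\sqrt d).\tag{6}$$

Let $\bar h_k=h_k-H_km_k$. The function $\Psi$ is convex and $\sqrt d$-Lipschitz, so (6) and Jensen's inequality give $\mathbb E_k\Psi(h_{k+1})\ge\Psi(\bar h_k)-r/2$. Together with (5),
$$\mathbb E_kF(x_{k+1})\le F(x_k)-\tfrac12\big[\Psi(\bar h_k)-\Psi(h_k)+m_k\cdot(\bar h_k+h_k)\big]+r .$$
Because $\Psi$ is even, the bracket is the Bregman divergence of $\Psi$ between $\bar h_k$ and $-h_k$. Because $\Psi$ is convex and $2K$-smooth, the bracket is at least $\|\varphi(\bar h_k)+m_k\|^2/(4K)$.

Now $0\le\Psi(h)\le\sqrt d\|h\|$ and $\|\nabla f\|^2\le2K(f-\inf f)$. These imply $\inf f-Kd/8\le F\le f$. Telescoping gives
$$\sum_{k<n}\mathbb E\|\varphi(\bar h_k)+m_k\|^2\le C(\Delta+nr).$$
By (6), $\|m_{k+1}-\varphi(\bar h_k)\|\le2K(\|H_k\xi_k\|+r/\sqrt d)$. We have $\mathbb E_k\|H_k\xi_k\|^2\le\|H_k\|_F^2\le Kr$ and $r^2/d\le r$. This proves the bound for $v_k$.

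Finally, $\|H_j-H_t\|\le|j-t|\,r/d$. Hence (6) gives, for all $k$ and $t$,
$$g_k=-H_t(v_k+\xi_k+\xi_{k+1})+e_{k,t},\qquad\|e_{k,t}\|\le C(|k-t|+1)\,r/\sqrt d .\tag{7}$$
Taking $t=k$ yields $\mathbb E\|g_k\|^2\le C(\mathbb E\|v_k\|^2+r)$. ∎

### B.1 Proof of Theorem 3.7

The first bound is contained in Lemma B.2. For the second, fix $t\ge1$ and work on the event $\Lambda:=\Lambda(x_t)\ge1+\delta$. Put $D=D(x_t)$ and $\theta=2\Lambda-1\ge1+2\delta$.

*Step 1: the unstable direction.* The matrix $H_tD$ is similar to $D^{1/2}H_tD^{1/2}$. We can therefore choose a unit vector $w$, depending only on $x_t$, with $H_tDw=2\Lambda w$. This equation and Assumption 3.6 give
$$d^{-1/2}\le\|w\|_\infty\le K\varrho,\qquad\|Dw\|\ge2/K .\tag{8}$$

Let $\zeta_k=w\cdot\xi_k$. By Lemma B.1(2), $\mathbb E_t\zeta_t^2\ge c\|Dw\|^2\ge c$. By independence, $\mathbb E_t\zeta_t^4\le7$. Hölder's inequality then gives
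$$\mathbb E_t|\zeta_t|\ge(\mathbb E_t\zeta_t^2)^{3/2}(\mathbb E_t\zeta_t^4)^{-1/2}\ge c .\tag{9}$$

*Step 2: a scalar recursion.* By the mean value theorem, $v_{k+1}-v_k=m_{k+2}-m_k=\tilde D_kg_k$. Here $\tilde D_k=\operatorname{diag}(\varphi_i'(y_i))$, with $y_i$ between $h_{k,i}$ and $h_{k+2,i}$.

Let $q_k=w\cdot v_k$. Using (7) and $w^\top DH_t=2\Lambda w^\top$, we get for $k\ge t-1$
$$q_{k+1}=-\theta q_k-(1+\theta)(\zeta_k+\zeta_{k+1})+\epsilon_k,\qquad\epsilon_k=w\cdot De_{k,t}+w\cdot(\tilde D_k-D)g_k .\tag{10}$$

*Step 3: the error term.* Each $\varphi_i$ is monotone, and $\big||m_{j+1,i}|-|m_{j,i}|\big|\le|v_{j,i}|$. Therefore
$$\big||\varphi_i(y_i)|-|m_{t,i}|\big|\le|m_{k+2,i}-m_{k,i}|+\big||m_{k,i}|-|m_{t,i}|\big|\le2\sum_{j=t-1}^{k+1}|v_{j,i}| .$$
By Lemma B.1(4), $\|\tilde D_k-D\|_F\le C\log d\,\big(1+\sum_{j=t-1}^{k+1}\|v_j\|\big)$.

The second term of $\epsilon_k$ is at most $\|w\|_\infty\|\tilde D_k-D\|_F\|g_k\|$ in absolute value. By (7) and (8), the first is at most $C(k-t+3)\varrho r$. Hence
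$$|\epsilon_k|\le C\varrho\log d\;(k-t+3)\sum_{j=t-1}^{k+1}S_j .\tag{11}$$

*Step 4: the errors must cancel the noise.* Since $|q_k|\le2\sqrt d$ and $\theta>1$, we have $\theta^{-k}q_k\to0$. Iterating (10) gives the absolutely convergent identity
$$0=q_{t-1}+\sum_{l\ge0}(-\theta)^{-l-1}\big[-(1+\theta)(\zeta_{t-1+l}+\zeta_{t+l})+\epsilon_{t-1+l}\big].$$

Apply $\mathbb E_{t+1}-\mathbb E_t$. This removes $q_{t-1}$ and $\zeta_{t-1}$, which are known at time $t$. It also removes every $\zeta_j$ with $j>t$. The coefficient of $\zeta_t$ is $1-\theta^{-2}$, so
$$(1-\theta^{-2})\,\mathbb E_t|\zeta_t|\le2\sum_{l\ge0}\theta^{-l-1}\,\mathbb E_t|\epsilon_{t-1+l}| .$$
Insert (9) and (11), and take expectations over the event:
$$\mathbb P(\Lambda(x_t)\ge1+\delta)\le C\varrho\log d\sum_{l\ge0}\frac{l+2}{(1+2\delta)^l}\sum_{j=t-1}^{t+l}\mathbb ES_j .$$

By Lemma B.2,
$$\sum_{t=1}^n\sum_{j=t-1}^{t+l}\mathbb ES_j\le C(l+2)\big(\Delta+(n+l+1)r\big).$$
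Summing over $l$ gives $\sum_{t=1}^n\mathbb P(\Lambda(x_t)\ge1+\delta)\le C\varrho(\Delta+nr)\log d$. ∎

### B.2 Proof of Corollary 3.8

For $m=\varphi(h)$, Lemma B.1(1) gives $h\cdot m\ge m^\top A^{-1}m\ge\|m\|^2/(2K)$.

*Part 1.* By Itô's formula, the drift of $f(X_t)$ is at most $-d\,Q(X_t)/(2K)+r/2$. The stochastic integral is a martingale, because (2) has bounded coefficients and $\nabla f$ grows at most linearly. Take expectations and integrate.

*Part 2.* We have $\frac12m_k^\top H_km_k\le(1-\delta)\,m_k^\top A^{-1}m_k$. By (5), $\mathbb E_kf(x_{k+1})\le f(x_k)-\delta\|m_k\|^2/(2K)+r$. Telescope.

*Part 3.* Let $x\in\mathcal S$, with vector $u$, and let $D=D(x)$. By Cauchy–Schwarz and Lemma B.1(3),
$$\|(A^{1/2}-D^{1/2})u\|^2\le\sum_iu_i^2|A_{ii}-D_{ii}|\le\|u\|_4^2\Big(C\sum_i|\varphi_i(\partial_if(x))|\Big)^{1/2}\le CQ(x)^{1/4}.$$
Hence
$$\Lambda(x)\ge\tfrac12u^\top D^{1/2}H(x)D^{1/2}u\ge1+2\delta-CQ(x)^{1/8}.$$
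For small $c$, the bound $Q(x)\le c$ thus forces $\Lambda(x)\ge1+\delta$, and Theorem 3.7 applies. ∎

### B.3 Proof of Theorem 3.9

Fix $T$ and let $n=\lceil Td\rceil$. Constants may now depend on $T$, $\lambda$, $p$ and the bound on $x_0$. Assumption 3.6 holds with $r=O(1)$ and $\varrho=O(d^{-1/2})$. Also $\Delta=O(d)$, so $R_n=O(1)$.

*Step 1: the gradient coordinates are nearly equal.* We have $h_{k,i}-h_{k,j}=\frac\lambda d(x_{k,i}-x_{k,j})$, so $m_{k,i}-m_{k,j}$ has the sign of $x_{k,i}-x_{k,j}$. Therefore $\mathbb E(x_{k,i}-x_{k,j})^2$ grows by at most $4$ per step, and it is $O(d)$ for $k\le n+1$.

Let $y_k=\frac1d\sum_ih_{k,i}$, so that $y_{k+1}=y_k-\frac\lambda d\sum_is_{k,i}$. Uniformly in $i$ and $k$, with errors measured in $L^2$,
$$h_{k,i}=y_k+O(d^{-1/2}),\qquad y_{k+1}=y_k-\lambda\varphi(y_k)+O(d^{-1/2}).\tag{12}$$

*Step 2: the amplitude.* Let $G(y)=\varphi(y)+\varphi(y-\lambda\varphi(y))$. By (12) and the first bound of Theorem 3.7, $\frac1n\sum_{k<n}\mathbb EG(y_k)^2=O(1/d)$.

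The function $G$ is continuous, $|G|\to2$ at infinity, and $G(y)=0$ exactly when $2y=\lambda\varphi(y)$. As $\varphi$ is strictly concave on $[0,\infty)$, the zeros are $0$ and $\pm\alpha$.

Since $H\succeq\lambda uu^\top$, we also have
$$\Lambda(x_k)\ge\frac\lambda{2d}\sum_i\varphi'(h_{k,i})=\lambda p(y_k)+O(d^{-1/2}),$$
with the error in $L^2$. If $b>1$, the second bound of Theorem 3.7 shows that $y_k$ spends a vanishing fraction of time in a small neighborhood of $0$. For every $b$ and every $\varepsilon>0$, therefore,
$$\frac1n\sum_{k<n}\mathbb P\big(\big||y_k|-\alpha\big|>\varepsilon\big)\to0 .\tag{13}$$

*Step 3: the limit.* For some $\tilde y_k$ between $h_{k,1}$ and $h_{k,2}$,
$$Y_{k+1}-Y_k=-\frac{\lambda\varphi'(\tilde y_k)}dY_k-\frac{\xi_{k,1}-\xi_{k,2}}{\sqrt{2d}} .$$
The function $\varphi'$ is bounded, even and Lipschitz, and $\mathbb EY_k^2=O(1)$ by Step 1. By (12), (13) and Cauchy–Schwarz, replacing $\lambda\varphi'(\tilde y_k)$ by $\gamma$ produces errors whose absolute sum tends to zero in $L^1$.

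The martingale part has increments $O(d^{-1/2})$. By (12) and (13), its predictable variation at step $\lfloor td\rfloor$ tends in probability to $t(1-\varphi(\alpha)^2)$. The martingale functional central limit theorem shows that it converges to $\sqrt{1-\varphi(\alpha)^2}\,W$. The solution of a linear integral equation depends continuously on its forcing in the supremum norm, which gives the stated limit.

Finally, if $b\le1$ then $\alpha=0$ and $\gamma=2b$. If $b>1$, strict concavity gives $\gamma=\lambda\varphi'(\alpha)<\lambda\varphi(\alpha)/\alpha=2$. ∎
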